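# Training on Drifting Quantum Hardware: The Optimal Stability Window for Black-Box Pauli-Rotation Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Quantum Algorithms (VQAs) are trained from noisy measurements on processors that change during training. Recycling old measurements saves shots, but only while the device holds still. We determine how long it must hold still.

We consider circuits with $p$ independently parameterized Pauli rotations and an observable of norm at most one, accessed as a black box one shot at a time. The error is the root-mean-square violation, per gate, of the first- and second-order conditions for a one-gate minimum. For drift bounded by any concave modulus, a time-averaged error $O(\delta)$ can be guaranteed if and only if the modulus limits the change of the objective to $O(\delta)$ over
$$\min\{p\,\delta^{-2},\ \delta^{-3}\}$$
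consecutive shots. All constants are universal, and one optimizer attains the optimal long-run error without knowing the modulus. For $p\gg1/\delta$, the window is independent of $p$ and too short to estimate even one gradient.

As a consequence, when the objective has total variation $V\ge1$ over the run, a time-averaged error of Euclidean size $\epsilon$ costs $\Theta(V\min\{p^2\epsilon^{-4},p^{5/2}\epsilon^{-3}\})$ shots. In this setting the $\epsilon^{-4}$ shot-noise barrier can be broken precisely when $\epsilon\ll p^{-1/2}$.

## 1 Introduction

A VQA tunes the angles $\theta\in\mathbb R^p$ of a circuit to minimize
$$f(\theta)=\operatorname{tr}\big[H\,U(\theta)\rho\,U(\theta)^\dagger\big].$$
Each execution, or shot, returns one noisy sample of $f$. Training is therefore a stochastic optimization problem [2], for which the standard guarantee is of order $\epsilon^{-4}$ samples to reach gradient norm $\epsilon$ [3].

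Nguyen, Mukherjee and Phan [1] propose to improve on this rate by storing past evaluations and reusing them in variance-reduced updates. Their recursive method has an $\epsilon^{-3}$ bound on the number of circuit evaluations. That analysis treats each evaluation as exact and the objective as fixed.

On hardware, evaluations carry shot noise, and error rates and calibrations fluctuate over time [4, 5]. The two effects compete. Averaging for longer suppresses shot noise, but it also lets stored measurements go stale. Any caching scheme thus depends on a prior question: *for how many shots must the processor remain stable?*

A natural guess is the time needed to measure one gradient, which is $p/\delta^2$ shots at accuracy $\delta$ per gate. We show that this much is always sufficient. It is necessary only when $p\lesssim1/\delta$.

**The Key Insight: Repaying Drift in Energy.**

1. A change of size $\delta$ in the objective can alter all $p$ derivatives by $\delta$, but it raises the energy by at most $\delta$.
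2. Updating one gate whose derivative is $\delta$ recovers energy of order $\delta^2$. About $1/\delta$ updates therefore repay the drift. With fresh measurements they cost $\delta^{-3}$ shots.
3. A recursively corrected cache supplies the same number of updates for $p/\delta^2$ shots.

We prove that no optimizer can beat the better of these two strategies.

### 1.1 Contributions

All results concern the black-box model and the gate-wise residual of Section 2.

1. We give an algorithm, Expiring-Cache Descent (ECD), with a guarantee for every sequence of objectives, including sequences with jumps (Theorem 1).
2. We prove a matching lower bound for all optimizers and all $p$. It is realized by an explicit circuit in which only the input state drifts (Theorem 2).
3. We determine the minimax long-run residual for every concave drift modulus, up to universal constants, and attain it without knowing the modulus (Theorem 3).
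4. We derive the optimal shot complexity under a variation budget, and the optimal cost of optimizing a Lipschitz family of objectives on stable hardware (Corollaries 2 and 3).

### 1.2 Related Work

**Stochastic Quantum Optimization.** Sweke et al. [2] analyze finite-shot training as stochastic gradient descent. Harrow and Napp [6] prove measurement lower bounds near the optimum of a fixed objective. Hardware drift has been characterized experimentally [4] and addressed by heuristics [5]. We know of no earlier minimax theory of circuit training under drift.

**Analytical Coordinate Methods.** The sinusoidal dependence on each angle underlies sequential minimal optimization [7]. Our first variant builds on random coordinate descent, studied for circuits by Ding et al. [8]. The cost of certifying gate updates is studied in [9].

**Variance Reduction.** Our cache follows the recursive principle of SARAH [10], as does [1]. Estimating its increments through second derivatives is an idea we take from Arjevani et al. [11], and we implement it with iterated parameter shifts [12]. Lower bounds for fixed smooth nonconvex functions are known for gradient oracles [13] and value oracles [14]. Those hard functions are not circuit objectives.

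**Non-Stationary Optimization.** Variation budgets, periodic restarts, and lower bounds that redraw a hidden parameter in each epoch come from the convex theory of Besbes, Gur and Zeevi [15]. Gradient-based regret for changing nonconvex objectives is studied in [16, 17]. Our setting requires the dependence on $p$ as well. Its lower bound also needs a bounded periodic landscape on which the optimizer cannot escape the drift by moving to a flat region.

## 2 Problem Setup and Background

### 2.1 Optimization Problem

Time is measured in shots. A *device* is a sequence of objectives $f_1,f_2,\dots$, fixed in advance or drawn independently of the optimizer.

**Assumption 1 (Pauli structure).** Each $f_t$ maps $\mathbb R^p$ to $[-1,1]$ and has the form $A+B\cos\theta_j+C\sin\theta_j$ in each coordinate when the others are fixed.

*Justification.* This holds when $\|H\|\le1$ and each $\theta_j$ enters through one gate $e^{-i\theta_jP_j/2}$ with $P_j$ a Pauli string, as in [1]. The input state, the observable and any $\theta$-independent noise channels may all depend on $t$.

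**Assumption 2 (Single-shot access).** At time $t$, the optimizer announces a *working point* $\theta_t$ and chooses any query point $\vartheta_t$. It receives a fresh sample in $[-1,1]$ with mean $f_t(\vartheta_t)$. Given the device, the law of this sample depends only on $t$ and $\vartheta_t$.

The optimizer may be randomized and adaptive, with unlimited memory and computation.

### 2.2 The Gate-Wise Residual

Write $b_j=\partial_jf(\theta)$, $a_j=-\partial_j^2f(\theta)$ and $x_+=\max\{x,0\}$. Then
$$f(\theta+s\mathbf e_j)=f(\theta)+b_j\sin s-a_j(1-\cos s).\tag{1}$$
The current angle minimizes $f$ along coordinate $j$ exactly when $b_j=0$ and $a_j\le0$. We measure the violation of these conditions by
$$r_j=\sqrt{b_j^2+(a_j)_+^2},\qquad R(f,\theta)=\Big(\frac1p\sum_{j=1}^pr_j^2\Big)^{1/2}.$$
We split $R^2=R_1^2+R_2^2$, where $R_1=\|\nabla f\|/\sqrt p$ and $R_2$ is the curvature part. In particular, $\sqrt p\,R\le\epsilon$ implies $\|\nabla f\|\le\epsilon$. The performance of an optimizer is
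$$\bar R_N=\frac1N\sum_{t=1}^N\mathbb E\,R(f_t,\theta_t).$$

### 2.3 Drift

A *modulus* is a concave nondecreasing function $w:[0,\infty)\to[0,\infty)$. A device *obeys* $w$ if
$$\|f_t-f_{t'}\|_\infty\le w(|t-t'|)\quad\text{for all }t,t'.$$
For an integer $M\ge1$, which plays the role of $1/\delta$, define the window length
$$\tau_M=3\min\{p,M\}\,M^2.$$

## 3 The ECD Algorithm

### 3.1 One-Shot Estimators

Let $\xi,\xi'$ be independent uniform signs. The shift rules give
$$b_j(\theta)=\mathbb E\big[\xi f(\theta+\xi\tfrac\pi2\mathbf e_j)\big],\qquad a_j(\theta)=\mathbb E\big[\xi f(\theta+(1-\xi)\tfrac\pi2\mathbf e_j)\big],\tag{2}$$
$$b_i(\theta+s\mathbf e_j)-b_i(\theta)=2\sin\tfrac s2\;\mathbb E\big[\xi\xi'f\big(\theta+(\tfrac s2+\xi\tfrac\pi2)\mathbf e_j+\xi'\tfrac\pi2\mathbf e_i\big)\big].\tag{3}$$
Drawing the signs and replacing $f$ by one shot yields a *one-shot estimator* of each left-hand side. The estimator for (3) has magnitude at most $|s|$, so small moves are cheap to track even though different shots are independent.

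### 3.2 Variant 1: Fresh Derivatives

If $p\ge M$, each derivative is estimated when needed by averaging $M^2$ one-shot estimators. It is then discarded.

### 3.3 Variant 2: Recursive Cache

If $p<M$, all $p$ derivatives are estimated at the start of the window with $M^2$ shots each. After every move, each cached derivative is corrected by the average of $M$ one-shot estimators of its increment (3). The cache expires when the window ends.

**Algorithm 1: One window of ECD, started at $x_0$.**

1. For $k=0,1,\dots$, draw $j_k$ uniformly from $\{1,\dots,p\}$. Let $\hat b_k$ be the estimate of $b_{j_k}(x_k)$, clipped to $[-1,1]$. Set $s_k=-\hat b_k/4$ and $x_{k+1}=x_k+s_k\mathbf e_{j_k}$. Stop at the first $K$ with $K=M$ or $\sum_{k<K}|s_k|\ge1$.
2. Choose $y=x_k$ with $k$ uniform in $\{0,\dots,K-1\}$.
3. Draw independent uniform gates $i_1,\dots,i_M$. Estimate $a_i(y)$ with $M^2$ shots for each distinct gate drawn, and let $\hat a_l$ denote the estimate for $i_l$.
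4. Put $W=1+\sum_l(\hat a_l)_+$. Set $y'=y+\pi\mathbf e_{i_l}$ with probability $(\hat a_l)_+/W$, and $y'=y$ with the remaining probability.
5. Start the next window at $x^+$, which is $x_K$ or $y'$ with equal probability. Announce $y$ as the working point throughout that window.

Variant 1 uses at most $2M^3$ shots and Variant 2 at most $3pM^2$. We pad every window to exactly $\tau_M$ shots. The first window starts at, and announces, the origin.

## 4 Convergence Analysis

### 4.1 Landscape Bounds

**Lemma 1.** Let $f,g$ satisfy Assumption 1.

1. We have $r_j\le1$ and $|R(f,\theta)-R(g,\theta)|\le\|f-g\|_\infty$. The latter bound also holds for $R_1$.
2. We have $f(\theta+s\mathbf e_j)\le f(\theta)+sb_j+s^2/2$.
3. Identities (2) and (3) hold. If the shot is taken on $g$ instead of $f$, the one-shot estimators have bias at most $\|f-g\|_\infty$ and $|s|\,\|f-g\|_\infty$, respectively.

**Proof.** Deferred to Appendix A.

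### 4.2 Convergence Results for ECD

For a run of $N$ shots, let $t_\nu=(\nu-1)\tau_M+1\le N$ be the start of window $\nu$. Define its oscillation by
$$\eta_\nu=\max\big\{\|f_t-f_{t_\nu}\|_\infty:\ t_\nu\le t\le\min\{t_\nu+\tau_M,N\}\big\}.$$

**Theorem 1 (Upper bound).** Under Assumptions 1 and 2, for every device and all $M,N\ge1$, ECD satisfies
$$\bar R_N\le\frac{36}M+\frac{\tau_M}N\Big(27+90\sum_\nu\eta_\nu\Big).$$

**Proof.** Deferred to Appendix B.

For a random device, the bound holds after conditioning on the device.

### 4.3 A Matching Lower Bound

**Theorem 2 (Lower bound).** Let $p,M\ge1$ and $n=\min\{p,M\}$. There is a circuit on $2n+2$ qubits, with $p$ Pauli rotations and a fixed $\pm1$-valued observable, and a random sequence of input states satisfying
$$\|f_t-f_{t'}\|_\infty\le\|\rho_t-\rho_{t'}\|_1\le\frac1M\min\Big\{1,\frac{|t-t'|}{\tau_M}\Big\},\tag{4}$$
on which every optimizer satisfying Assumption 2 has
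$$\mathbb E\,R(f_t,\theta_t)\ge\frac1{1000M}\quad\text{for every }t.$$
This holds even if the optimizer knows the circuit, the observable and the law of the drift. The same lower bound holds in the following three settings.

- **(a)** $R$ is replaced by $R_1+\mathbf 1\{f_t(\theta_t)>\min f_t+1/10\}$.
- **(b)** $R$ is replaced by $R_1$ alone, provided $M\ge p^2$. This uses a different observable.
- **(c)** $R$ is replaced by $\|\hat g_t-\nabla f_t(0)\|/\sqrt p$, where $\hat g_t$ is any estimate of the gradient at the origin. Here $n=p$, and (4) holds with the longer window $3pM^2$.

**Proof.** Deferred to Appendix C.

Part (a) shows that the bound applies to ordinary stationarity for optimizers that stay at low energy. Part (b) removes that side condition at high precision.

### 4.4 The Optimal Stability Window

Define
$$\delta^*(p,w)=\min\Big\{1,\ \inf_{M\ge1}\Big(\frac1M+w(\tau_M)\Big)\Big\}.$$

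**Theorem 3 (Minimax residual).** There are universal constants $c,C>0$ such that the following holds under Assumptions 1 and 2.

1. For every modulus $w$ and every optimizer, some device obeying $w$ has $\limsup_N\bar R_N\ge c\,\delta^*(p,w)$.
2. There is one optimizer, depending only on $p$, such that $\limsup_N\bar R_N\le C\,\delta^*(p,w)$ for every modulus $w$ and every device obeying it.

**Proof.** Deferred to Appendix D.

### 4.5 Complexity Analysis

The following consequences use the same assumptions and are proved in Appendix E. All implied constants are universal.

**Corollary 1 (Hölder drift).** If $w(k)=(\omega k)^\alpha$ with $0<\alpha,\omega\le1$, the minimax long-run residual is
$$\Theta\Big(\min\big\{\omega^{\frac\alpha{3\alpha+1}},\ (p\omega)^{\frac\alpha{2\alpha+1}}\big\}\Big).$$

**Corollary 2 (Variation budget).** Let $1\le V\le N$ be known. Over devices with $\sum_{t<N}\|f_{t+1}-f_t\|_\infty\le V$, the minimax value of $\bar R_N$ is $\Theta(\min\{(V/N)^{1/4},(pV/N)^{1/3}\})$. For $\epsilon/\sqrt p$ below a universal constant, guaranteeing $\sqrt p\,\bar R_N\le\epsilon$ therefore takes
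$$N=\Theta\Big(V\min\Big\{\frac{p^2}{\epsilon^4},\ \frac{p^{5/2}}{\epsilon^3}\Big\}\Big)\text{ shots.}$$

**Corollary 3 (Families on stable hardware).** Let $(f_\lambda)_{\lambda\in[0,1]}$ satisfy $\|f_\lambda-f_{\lambda'}\|_\infty\le|\lambda-\lambda'|$, and let the optimizer choose $\lambda$ freely at every shot. For $\delta\le10^{-3}$, returning a curve $\theta(\lambda)$ with $\mathbb E\int_0^1R(f_\lambda,\theta(\lambda))\,d\lambda\le\delta$ takes $\Theta(\min\{\delta^{-4},p\delta^{-3}\})$ shots in the worst case.

### 4.6 Complexity Comparison

The table gives the number of shots over which the objective must stay within $O(\delta)$. The estimation row follows from (2) and Theorem 2(c).

| Task at accuracy $\delta$ per gate | $p\le1/\delta$ | $p\ge1/\delta$ |
|---|---|---|
| Estimate one gradient | $\Theta(p/\delta^2)$ | $\Theta(p/\delta^2)$ |
| Keep the circuit trained | $\Theta(p/\delta^2)$ | $\Theta(1/\delta^3)$ |
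| Variant attaining the training bound | Recursive cache | Fresh derivatives |

With few parameters, caching makes continuous training as tolerant of drift as a single gradient measurement. With many parameters, no caching scheme improves the worst-case rate. Training nevertheless succeeds under drift too fast for the gradient to be estimated to the same accuracy.

### 4.7 Relation to Barren Plateaus

The residual is a local criterion and is small on a barren plateau, so our upper bounds say nothing about global optimality. The lower bound is not a plateau effect. Its landscape has small residual only near the global minimum (Lemma 5).

## 5 Conclusion

For black-box Pauli-rotation circuits, gate-wise accuracy $\delta$ requires a stability window of order $\min\{p\delta^{-2},\delta^{-3}\}$, and this window suffices. The result identifies when stored measurements can no longer improve the worst-case rate on drifting hardware.

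Several limitations remain. The hard device is an engineered worst case, and structured drift may be easier. Shared parameters are not treated, and adaptation to an unknown modulus is proved only in the long run. For the gradient norm with no side condition, our bounds match only when $\delta\lesssim p^{-2}$. Finally, our lower bounds use a changing objective or a family of objectives. They do not determine the cost of optimizing one fixed objective.

## Appendix

## A Proof of Lemma 1

The sinusoid (1) has amplitude $(a_j^2+b_j^2)^{1/2}$, which is at most $\|f\|_\infty$. Apply this to $f$ and to $f-g$. Since $(a,b)\mapsto(a_+,b)$ is $1$-Lipschitz, part 1 follows from the triangle inequality. Part 2 is Taylor's theorem with $|\partial_j^2f|\le1$.

Identity (2) follows from (1). Every function $F(s)=A+B\cos s+C\sin s$ satisfies
$$F(s)-F(0)=\sin\tfrac s2\,\big[F(\tfrac s2+\tfrac\pi2)-F(\tfrac s2-\tfrac\pi2)\big].$$
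The function $s\mapsto b_i(\theta+s\mathbf e_j)$ has this form, including when $i=j$. Substituting (2) gives (3). The bias bounds follow by linearity. ∎

## B Technical Proof of Theorem 1

Fix one window and condition on its starting point. Let $f$ be the objective at its first shot, and suppose all objectives in the window are within $\eta$ of $f$. All derivatives and residuals in Lemmas 2–4 refer to $f$. Put $S=\sum_{k<K}s_k^2$.

### B.1 Tracking Error

**Lemma 2.** There are random variables $z_k$ such that $|\hat b_k-b_{j_k}(x_k)|\le2\eta+|z_k|$ for $k<K$, and $Z=\sum_{k<K}z_k^2$ satisfies
$$\mathbb EZ\le\frac1M+\mathbb ES.$$

*Proof.* Clipping cannot increase the error. In Variant 1, the bias is at most $\eta$ and the centered error $z_k$ has conditional variance at most $M^{-2}$. This proves the claim for that variant.

In Variant 2, split every one-shot estimator into its conditional mean and a martingale difference. Before move $k<K$, the accumulated bias of cache entry $i$ is at most
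$$\eta\Big(1+\sum_{l<k}|s_l|\Big)\le2\eta.$$
Let $z_{k,i}$ be its martingale part, frozen once the moves stop. Orthogonality of martingale differences gives $\mathbb Ez_{k,i}^2\le M^{-2}+\mathbb ES/M$.

Set $z_k=z_{k,j_k}$. The index $j_k$ is uniform and independent of the past, so the same bound holds for $\mathbb E[z_k^2\mathbf 1\{k<K\}]$. Sum over $k<M$. ∎

### B.2 Descent Lemma

**Lemma 3.** For every $l\le K$,
$$f(x_l)\le f(x_0)-3\sum_{k<l}s_k^2+\frac Z2+3\eta.\tag{5}$$
Moreover,
$$\mathbb ER_1(f,y)\le13\,\mathbb ES+\frac3M+2\eta.\tag{6}$$

*Proof.* By Lemmas 1 and 2, and because $\hat b_k=-4s_k$,
$$f(x_{k+1})-f(x_k)\le-4s_k^2+|s_k|(2\eta+|z_k|)+\frac{s_k^2}2\le-3s_k^2+\frac{z_k^2}2+2\eta|s_k|.$$
The stopping rule gives $\sum_{k<K}|s_k|\le5/4$. Summing proves (5).

Let $\mathbb E_k$ denote expectation given the history before move $k$. Put $Q_k=\mathbb E_k[20s_k^2+5z_k^2]$, which is at least $\mathbb E_k(4|s_k|+|z_k|)^2$. Since $R_1(f,x_k)^2=\mathbb E_k\,b_{j_k}(x_k)^2$, Minkowski's inequality gives $R_1(f,x_k)\le2\eta+\sqrt{Q_k}$. Hence
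$$\frac1K\sum_{k<K}R_1(f,x_k)\le2\eta+\Big(\frac1K\sum_{k<K}Q_k\Big)^{1/2}\le2\eta+\frac1{2K}+\frac12\sum_{k<K}Q_k.$$

If $K<M$, then $1\le(\sum_{k<K}|s_k|)^2\le KS$. Thus $1/K\le1/M+S$ in all cases. The event $\{k<K\}$ is determined before move $k$, so
$$\mathbb E\sum_{k<K}Q_k=20\,\mathbb ES+5\,\mathbb EZ\le25\,\mathbb ES+\frac5M.$$
Combining these bounds proves (6). ∎

### B.3 Removing Negative Curvature

**Lemma 4.** $\mathbb E[f(y)-f(y')]\ge\mathbb ER_2(f,y)-4/M-5\eta$.

*Proof.* Condition on everything before step 3, and abbreviate $a_{i_l}(y)$ to $a_l$. Given also the sampled gates, write $\hat a_l=a_l'+\zeta_l$, where $|a'_l-a_l|\le\eta$ and $\mathbb E\zeta_l^2\le M^{-2}$.

By (1), the gain averaged over step 4 is $G=\sum_l2a_l(\hat a_l)_+/W$. For all real $x,\hat x$,
$$2x\hat x_+\ge x_+^2-(\hat x-x)^2,$$
as one checks separately for $\hat x\ge0$ and $\hat x<0$. Put $\alpha_l=(a_l-\eta)_+\le(a_l')_+$. Since $W\ge1$ and $\sum_l(\hat a_l)_+\le W$,
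$$G\ge\sum_l\frac{\alpha_l^2}W-\sum_l\zeta_l^2-2\eta.$$

The $\alpha_l$ are independent and identically distributed in $[0,1]$, and $A=(\mathbb E\alpha_l^2)^{1/2}$ is at least $R_2(f,y)-\eta$. From $(\hat a_l)_+\le\alpha_l+2\eta+|\zeta_l|$ we obtain
$$\mathbb E[W\mid i_l]\le3+2M\eta+MA.$$
Jensen's inequality, conditional on $i_l$, now gives
$$\sum_l\mathbb E\frac{\alpha_l^2}W\ge\frac{A^2}{A+3/M+2\eta}\ge A-\frac3M-2\eta.$$
Finally, $\mathbb E\sum_l\zeta_l^2\le1/M$. ∎

### B.4 Proof of Theorem 1

**Step 1: One window.** Apply (5) to $x_K$ and to $y$, and average over the coin in step 5. Lemmas 2 and 4 give
$$\mathbb E[f(x_0)-f(x^+)]\ge\mathbb ES+\frac12\mathbb ER_2(f,y)-\frac5{2M}-\frac{11}2\eta.$$
Together with (6) and $R\le R_1+R_2$, this yields
$$\mathbb ER(f,y)\le13\,\mathbb E[f(x_0)-f(x^+)]+\frac{36}M+74\eta.\tag{7}$$

**Step 2: Telescope.** Sum (7) over all windows except the last. There are at most $N/\tau_M$ of them. Changing the reference objective from $f_{t_\nu}$ to $f_{t_{\nu+1}}$ costs at most $\eta_\nu$. The energy differences therefore sum to at most $2+\sum_\nu\eta_\nu$.

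**Step 3: Account for the announced points.** The point selected in window $\nu$ is announced in window $\nu+1$, where its residual is larger by at most $\eta_\nu+\eta_{\nu+1}$. In the first window the residual is at most $1$. Consequently,
$$N\bar R_N\le\frac{36N}M+\tau_M\Big(1+26+(13+74+2)\sum_\nu\eta_\nu\Big).\qquad∎$$

## C Technical Proof of Theorem 2

### C.1 The Hard Circuit

Form $n$ disjoint blocks of $\lfloor p/n\rfloor$ gates. Together they contain at least $p/2$ gates. Every gate in block $i$ is a $Z$-rotation of data qubit $i$, and we write $\phi_i$ for the sum of the angles in that block. The remaining gates are $Z$-rotations of an ancilla in state $|0\rangle$ and have no effect.

Define $h(0)=-1$ and $h(k)=\sqrt{k/n}$ for $1\le k\le n$. For $u\in\{\pm1\}^n$, let $|u\rangle$ be the data state with $Z_i|u\rangle=u_i|u\rangle$.

A classical label register of $n+1$ qubits takes the values "main", "idle", or a vector $u$. The observable $H_0$ is block diagonal in the label. For a *key* $u$ and a weight $\kappa\in[0,1/2]$, the input is the following mixture.

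| Label | Probability | Data state | Block of $H_0$ |
|---|---|---|---|
| main | $1/2$ | $\lvert+\rangle^{\otimes n}$ | $h\big(\sum_i(I-X_i)/2\big)$ |
| $u$ | $\kappa$ | $(\lvert u\rangle+\lvert-u\rangle)/\sqrt2$ | $-i\lvert u\rangle\langle-u\rvert+i\lvert-u\rangle\langle u\rvert$ |
| idle | $1/2-\kappa$ | $\lvert+\rangle^{\otimes n}$ | $0$ |

The operator $H_0$ contains a block for every $u$ and vanishes on unused labels. It is therefore independent of the key, and $\|H_0\|\le1$. We measure
$$H=H_0\otimes Z+\sqrt{I-H_0^2}\otimes X,$$
where the second factor acts on the ancilla. Since $H^2=I$, each outcome is $\pm1$. Its mean is
$$f(\theta)=F(\phi)=\tfrac12\Phi(\phi)+\kappa\sin\langle u,\phi\rangle,\qquad\Phi(\phi)=\mathbb E\,h(D).$$
Here $D$ is a sum of independent Bernoulli variables with means $q_i=\sin^2(\phi_i/2)$.

Each gate in block $i$ has the same derivatives as $\phi_i$. Hence $R(f,\theta)\ge R(F,\phi)/\sqrt2$, where the latter residual is taken in dimension $n$. The same holds for $R_1$. By periodicity, we take $\phi\in[-\pi,\pi]^n$.

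### C.2 Excluding Flat Regions

**Lemma 5.** Let $Q=\sum_iq_i$. If $Q>1/2$, then $R(\Phi,\phi)\ge1/(7n)$. If $Q\le1/2$, then $R_1(\Phi,\phi)\ge\|\phi\|_1/(13n)$.

*Proof.* Let $D_{-i}$ omit the $i$th summand of $D$, and put $I_i=\mathbb E[h(D_{-i}+1)-h(D_{-i})]>0$. Then
$$\partial_i\Phi=\tfrac12I_i\sin\phi_i,\qquad\partial_i^2\Phi=\tfrac12I_i\cos\phi_i.$$
If $q_i\le1/2$, then $\sin^2\phi_i=4q_i(1-q_i)\ge q_i$. Otherwise $\cos\phi_i<0$ and $r_i=I_i/2$. In both cases $r_i^2\ge I_i^2q_i/4$.

We have $h(k+1)-h(k)\ge1/(2\sqrt{n(k+1)})$, so Jensen's inequality gives $I_i\ge1/(2\sqrt{n(1+Q)})$. For $Q>1/2$, it follows that
$$R(\Phi,\phi)^2\ge\frac Q{16n^2(1+Q)}\ge\frac1{48n^2}.$$

For $Q\le1/2$, every $q_i\le1/2$ and $I_i\ge\Pr[D_{-i}=0]\ge1/2$. Thus $R_1(\Phi,\phi)^2\ge Q/(16n)$. Finally, $Q\ge\|\phi\|_2^2/\pi^2\ge\|\phi\|_1^2/(\pi^2n)$ and $4\pi<13$. ∎

### C.3 A Small Residual Reveals the Key

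Define $\hat u_i(\phi)=-\operatorname{sign}\partial_i\Phi(\phi)$, with $\operatorname{sign}0=1$. This rule does not depend on the key. Let $d(\hat u,u)$ be the fraction of coordinates in which $\hat u$ and $u$ differ.

**Lemma 6.** If $\kappa\le1/(52n)$, then $R(F,\phi)\ge\frac\kappa2\,d(\hat u(\phi),u)$ for every $\phi$.

*Proof.* If $Q>1/2$ or $\|\phi\|_1\ge1$, Lemmas 1 and 5 give $R(F,\phi)\ge1/(26n)-\kappa\ge\kappa$.

Otherwise $\cos\langle u,\phi\rangle>1/2$. Whenever $\hat u_i\ne u_i$, the two terms of
$$\partial_iF=\tfrac12\partial_i\Phi+\kappa u_i\cos\langle u,\phi\rangle$$
cannot cancel, so $|\partial_iF|\ge\kappa/2$. Therefore $R_1(F,\phi)\ge\frac\kappa2\sqrt d\ge\frac\kappa2d$. ∎

### C.4 The Key Cannot Be Learned in One Window

**Lemma 7.** Let $u$ consist of $B$ independent uniform signs. Suppose an adaptive procedure receives at most $3BM^2$ responses in $\{\pm1\}$. Suppose also that each response has conditional mean within $1/(52M)$ of a value in $[-1/2,1/2]$ determined by the query alone. Then every estimate satisfies $\mathbb E\,d(\hat u,u)\ge0.47$.

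*Proof.* Between sign variables with means $m+x$ and $m$, the relative entropy is at most the $\chi^2$ divergence $x^2/(1-m^2)$. Compare the transcript with one generated from the query-dependent reference means. The chain rule gives
$$I(u;\hat u)\le3BM^2\cdot\frac43\cdot\frac1{(52M)^2}=\frac B{676}.$$
Independence of the signs implies $\sum_iI(u_i;\hat u_i)\le I(u;\hat u)$. Pinsker's inequality gives $I(u_i;\hat u_i)\ge2(\frac12-\Pr[\hat u_i\ne u_i])^2$. By Cauchy–Schwarz, $\mathbb Ed\ge\frac12-1352^{-1/2}>0.47$. ∎

### C.5 Proof of Theorem 2

**Step 1: The drift.** Partition time into epochs of length $\tau=\tau_M=3nM^2$, with a uniformly random offset. Give each epoch an independent uniform key. At position $k\in\{0,\dots,\tau-1\}$ in an epoch, use the weight
$$\kappa_t=\frac{\min\{k,\tau-k\}}{26M\tau}\le\frac1{52M}.$$
The key changes only when the weight is zero. Consecutive states are thus within $1/(13M\tau)$ in trace norm, and any two states are within $1/(13M)$. This proves (4). Since $\tau\ge3$,
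$$\mathbb E\kappa_t=\frac{\lfloor\tau^2/4\rfloor}{26M\tau^2}\ge\frac1{117M}.$$

**Step 2: The residual.** Fix $t$, and condition on the offset and on everything before the current epoch. The current key is still uniform, and at most $\tau$ responses depend on it. Lemmas 6 and 7 give
$$\mathbb ER(f_t,\theta_t)\ge\frac{0.47}{2\sqrt2}\,\mathbb E\kappa_t>\frac1{1000M}.$$

**Step 3: Part (a).** If $Q>1/2$, then $\Phi\ge-\Pr[D=0]\ge-e^{-1/2}$. Hence $F>-0.33$, whereas $F(0)=-1/2$, so the indicator equals one. If $Q\le1/2$, the proof of Lemma 6 uses only $R_1$.

**Step 4: Part (b).** Here $n=p$ and $M\ge n^2$. Take $h(k)=2k/n-1$, so that $\Phi=-\frac1n\sum_i\cos\phi_i$. Write $\phi=\pi m+\psi$ with $m\in\mathbb Z^n$ and $\|\psi\|_\infty\le\pi/2$. Then $R_1(\Phi,\phi)\ge2\|\psi\|_1/(\pi n^2)$.

If $\|\psi\|_1\ge1$, then $R_1(F,\phi)\ge1/(\pi M)-\kappa\ge\kappa$. Otherwise $\sigma\cos\langle u,\phi\rangle>1/2$, where $\sigma=(-1)^{\sum_im_i}$ does not depend on $u$. Lemma 6 therefore holds for $R_1$ with the estimate $\sigma\hat u$, and Step 2 applies.

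**Step 5: Part (c).** Take $n=p$, $h=0$ and $\tau=3pM^2$. Then $\nabla f_t(0)=\kappa_tu$, so the normalized error is at least $\kappa_t\,d(\operatorname{sign}\hat g_t,u)$. Apply Lemma 7. ∎

## D Technical Proof of Theorem 3

### D.1 The Lower Bound

The case $w\equiv0$ is trivial. Otherwise, let $M$ be the least positive integer with $w(\tau_M)\ge1/M$. By concavity and (4), every realization of the device in Theorem 2 obeys $w$.

If $M>1$, minimality gives $\delta^*\le2/(M-1)\le4/M$. The bound $\delta^*\le4/M$ is trivial for $M=1$. Hence
$$\mathbb ER(f_t,\theta_t)\ge\delta^*/4000\quad\text{for every }t.\tag{8}$$
Residuals are bounded, so the reverse Fatou lemma yields one realization with $\limsup_N\bar R_N\ge\delta^*/4000$. ∎

### D.2 Auditing a Working Point

**Lemma 8.** There is a universal integer $C_0\ge1$ with the following property. For $M$ a power of two and any $\theta$, one can compute $\hat R\in[0,2]$ from at most $C_0\tau_M$ shots. If all objectives during these shots are within $1/M$ of $f$, then
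$$\frac{R(f,\theta)}{12}-\frac4M\le\mathbb E\hat R\le R(f,\theta)+\frac4M.$$

*Proof.* If $p\le M$, estimate every $a_j$ and $b_j$ with $M^2$ shots and substitute into $R$. Each estimate has mean squared error at most $2/M^2$, so $\mathbb E|\hat R-R|\le2/M$.

If $p>M$, then for each $m\in\{1,2,4,\dots,M\}$ draw $M^2/m^2$ independent uniform gates. Estimate $a_j$ and $b_j$ for each draw with $O(m^2\log(2M))$ shots, and form $\hat r_j$. The total cost is $O(M^2\log^2(2M))=O(M^3)$.

By Hoeffding's inequality and a union bound, with probability at least $1-1/M$ every estimate is within $0.4/m$ of its mean. On this event, $|\hat r_j-r_j|\le1.4\sqrt2/m<2/m$.

Let $J$ count the draws with $\hat r_j>4/m$, and set $\hat R=\sqrt J/M\le2$. On the same event, $J_6\le J\le J_2$, where $J_c$ counts the draws with $r_j>c/m$. We have
$$\mathbb EJ_c=\frac{M^2}p\sum_j\sum_mm^{-2}\,\mathbf 1\{r_j>c/m\}.$$
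For $c=2$, the inner sum is at most $r_j^2/3$. For $c=6$, it is at least $r_j^2/144$ whenever $r_j>6/M$. Thus
$$\mathbb EJ_2\le M^2R^2/3,\qquad\mathbb EJ_6\ge(M^2R^2-36)/144.$$

Since $J_6$ is a sum of independent indicators, its variance is at most its mean. This gives $\mathbb E\sqrt{J_6}\ge\sqrt{\mathbb EJ_6}-1$. Also, $\mathbb E\sqrt{J_2}\le\sqrt{\mathbb EJ_2}$. The exceptional event changes either bound on $\mathbb E\hat R$ by at most $2/M$. ∎

### D.3 Adaptation to an Unknown Modulus

We test at all coarser scales, in the spirit of Lepski's method [18].

**Step 1: The optimizer.** Stage $\ell=1,2,\dots$ consists of $\ell^2$ blocks. Each block consists of $8^\ell$ runs of $2\cdot32^\ell$ time steps. A level $k$ is set to $\ell$ at the start of the stage.

In each run, the odd steps execute ECD from the origin with $M=2^k$, holding each working point for two steps. Independently, choose a uniform time in the run and a uniform $i\in\{0,\dots,k\}$. Use the subsequent even steps to audit the working point at that time by Lemma 8, with parameter $2^i$. Record zero if fewer than $2C_0\tau_{2^i}$ steps remain.

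At the end of a block, let $X_i$ be the sum of its audit values at scale $i$, multiplied by $(k+1)/8^\ell$. The block *fails* if $k\ge1$ and $X_i>300\cdot2^{-i}$ for some $i\le k$. After a failure, decrease $k$ by one.

**Step 2: Accuracy of the audits.** Given the level, the runs in a block are independent. Hoeffding's inequality gives
$$\Pr\big[|X_i-\mathbb EX_i|>2^{-\ell}\big]\le2\exp\Big(-\frac{2^\ell}{2(\ell+1)^2}\Big).$$
With probability $1-o(1)$ as $\ell\to\infty$, no such deviation occurs in stage $\ell$. Call this the good event.

Call $i$ *safe* if $w(2C_0\tau_{2^i})\le2^{-i}$. The safe indices form an initial segment. Let $\mu$ be the expected mean residual of a block, given its level. An audit is cut off with probability $O(4^{-\ell})$. For large $\ell$ and every safe $i\le k$, Lemma 8 therefore gives
$$\mu/12-5\cdot2^{-i}\le\mathbb EX_i\le\mu+4\cdot2^{-i}.\tag{9}$$

**Step 3: Most blocks are accurate.** Fix a safe index $k^*$, and take $\ell$ large. At level $k^*$, ECD sees oscillations of at most $2^{-k^*}$, and holding a point for one more step adds at most $2^{-k^*}$ to its residual. Theorem 1 gives $\mu\le250\cdot2^{-k^*}$.

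On the good event, (9) shows that such a block does not fail, so the level never falls below $k^*$. Every block that does not fail then has $\mu\le3672\cdot2^{-k^*}$, by (9) with $i=k^*$. At level zero this bound is trivial.

At most $\ell$ blocks fail in stage $\ell$, and block lengths grow by a constant factor between stages. The failed blocks and the current unfinished block thus occupy a vanishing fraction of elapsed time. Since residuals are at most one,
$$\limsup_N\bar R_N\le3672\cdot2^{-k^*}.$$

**Step 4: A suitable safe index exists.** Fix any $M$ and put $\delta=1/M+w(\tau_M)$. If $2C_0\delta>1$, the bound $\bar R_N\le1$ suffices. Otherwise, let $2^{k^*}$ be the largest power of two not exceeding $1/(2C_0\delta)$. Then $2^{k^*}\le M$, and concavity gives
$$w(2C_0\tau_{2^{k^*}})\le2C_0\,w(\tau_M)\le2^{-k^*}.$$
Thus $k^*$ is safe, and $2^{-k^*}\le4C_0\delta$. Taking the infimum over $M$ completes the proof. ∎

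## E Proofs of the Corollaries

**Corollary 1.** Since $\tau_M=3\min\{M^3,pM^2\}$, minimize $1/M+(3\omega M^3)^\alpha$ and $1/M+(3p\omega M^2)^\alpha$ separately, and apply Theorem 3. ∎

**Corollary 2.** We have $\sum_\nu\eta_\nu\le V$, so Theorem 1 gives $\bar R_N\le36/M+117V\tau_M/N$. Choosing
$$M=\Big\lceil\max\big\{(N/V)^{1/4},\ (N/(pV))^{1/3}\big\}\Big\rceil$$
makes both terms $O(1/M)$. For the lower bound, apply (8) with $w(k)=Vk/N$. Solving $\sqrt p\,\bar R_N\le\epsilon$ for $N$ gives the shot count. ∎

**Corollary 3.** For the upper bound, run ECD on the sequence $f_{t/N}$ and return $\theta(\lambda)=\theta_{\lceil\lambda N\rceil}$ for $\lambda>0$. Apply Corollary 2 with $V=1$. Discretization adds at most $1/N$.

For the lower bound, put $M=\lfloor10^{-3}/\delta\rfloor$ and use the circuit of Appendix C. Give each of the $M$ consecutive intervals of length $1/M$ an independent key, and set $\kappa(\lambda)=\operatorname{dist}(\lambda,\mathbb Z/M)/26$. This family is $1$-Lipschitz.

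Suppose at most $M\tau_M$ shots are used. Then Lemma 7 applies to all $Mn$ key bits together. For each $x\in[0,1/M)$, estimate the keys from the $M$ outputs $\theta(x+k/M)$. Apply Lemma 6 and integrate over $x$. Since $\int_0^1\kappa=1/(104M)$, the expected integrated residual is at least
$$\frac{0.47}{2\sqrt2\cdot104M}>\delta.$$
Hence more than $M\tau_M=\Omega(\min\{\delta^{-4},p\delta^{-3}\})$ shots are necessary. ∎
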